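# Neural network operators: Interpolation of multivariate functions with one neuron per node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costarelli's multivariate interpolation operators attach to each node a product of $d$ density functions. In this paper the product is replaced by a single neuron, centered at the node and multiplied by a positive amplitude. Uniform approximation by the resulting interpolation operators is studied on $[0,1]^d$, $d\ge2$. On uniform grids they cannot converge for all continuous functions, and on random nodes their order is at best logarithmic. Nevertheless, for every $\varepsilon>0$ and all large $N$, there is a scheme of at most $N$ nodes, lying in a shrinking neighborhood of the cube, on which they interpolate and have uniform error at most $2\omega(f,N^{-1/(d+1)+\varepsilon})$. The exponent $1/(d+1)$ is optimal for the B-spline density functions in every dimension. In the plane it is optimal for every continuous density function that is positive exactly on a bounded symmetric interval.

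**Keywords:** Sigmoidal functions; Neural network operators; Multivariate interpolation; Order of approximation; Irregular sampling scheme; Minimal distance problem

## 1. Introduction

A neural network (NN) with one hidden layer and activation function $\phi$ computes a sum

$$\sum_{j=1}^N c_j\,\phi(w_j\cdot x+\theta_j),\qquad x\in\mathbb R^d. \tag{I}$$

In the theory of NN operators, the coefficients are sample values of the target function and the sum is normalized:

$$G(f,x)=\frac{\sum_{j=1}^N f(x_j)\,g_j(x)}{\sum_{j=1}^N g_j(x)}. \tag{II}$$

Costarelli (2014) obtained interpolation by such operators for $d=1$. In Costarelli (2015) he introduced the multivariate operators $F_n^s$, generated by B-spline sigmoidal functions. They interpolate on a uniform grid of $N$ nodes with error $O(\omega(f,N^{-1/d}))$, where $\omega$ is the modulus of continuity. They can also be adapted to irregular nodes. For later developments, see Qian and Yu (2022) and Wang, Yu, and Guan (2023).

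For $d\ge2$, each $g_j$ in $F_n^s$ is a product of $d$ neurons, so the numerator and denominator are not of the form (I). This paper asks how much of Costarelli's two theorems, on interpolation and on approximation, survives without the products. We take

$$g_j(x)=a_j\,\phi\big(w_j\cdot(x-x_j)\big),\qquad a_j>0. \tag{III}$$

A neuron is supported on an infinite slab, and networks with one hidden layer are known to localize poorly (Chui, Li, and Mhaskar, 1994). Networks (I) with spline activations do reach the order $N^{-1/d}$ on Lipschitz functions when all parameters may depend on $f$; see Mao, Siegel, and Xu (2024) and the references there. In (II)–(III), however, only the sample values depend on $f$. Moreover, interpolation forces every slab to avoid all the other nodes.

We show that this rules out convergence on uniform grids and allows at most a logarithmic order on random nodes. Our main result, Theorem 2.5, is that suitable irregular nodes, some slightly outside the cube, give the order $N^{-1/(d+1)+\varepsilon}$. For B-spline density functions, an elementary argument shows that $N^{-1/(d+1)}$ cannot be improved even without interpolation. To our knowledge, no convergent interpolation operators of the form (II)–(III) were previously known for $d\ge2$.

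The planar case is tied to the *minimal distance problem*: given $M$ points of the unit square, each with a line through it, how far can every point be from all the other lines? Cohen, Pohoata, and Zakharov (2025) proved the upper bound $M^{-2/3+o(1)}$. Pohoata (2026) showed that it is sharp, building on Hunter, Pohoata, Verstraëte, and Zhang (2026). We borrow the tangent-parabola configuration from the latter paper, and from Pohoata the use of the positivity of squares in a totally real field.

Those results provide no covering property. Uniform approximation requires *every* point of the cube to lie in the slab of a nearby node. Obtaining this without loss in the exponent is the main work below.

The results are proved in Section 2, with the construction in Section 2.1. Section 3 gives examples, and Section 4 compares the new operators with $F_n^s$.

## 2. The main results

Let $d\ge2$ and $\mathcal R=[0,1]^d$. We write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ for the Euclidean, $\ell^1$ and maximum norms of a vector, and $\|\cdot\|_\infty$ for the uniform norm on $\mathcal R$. Positive constants $c,C$ do not depend on the nodes, their number, the weights or the amplitudes.

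A *density function* is a continuous $\phi:\mathbb R\to[0,\infty)$ with $\{\phi>0\}=(-K,K)$ for some $0<K<\infty$. Costarelli's density functions are

$$\phi_s(t)=\sigma_s(t+\tfrac12)-\sigma_s(t-\tfrac12),\qquad \sigma_s(t)=\int_{-\infty}^tM_s,\qquad s\in\mathbb N^+,$$

where $M_s$ is the central B-spline of order $s$. The value $\phi_s(t)$ is the volume of $\{v\in[-\frac12,\frac12]^s:|v_1+\dots+v_s-t|\le\frac12\}$. By the Brunn–Minkowski inequality, $\phi_s^{1/s}$ is therefore concave on its support.

**Definition 2.1.** Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct, and let $g_j$ be as in (III) with $w_j\ne0$. If $D=\sum_jg_j$ is positive on $\mathcal R$, we call (II) a *ridge operator*. It is *interpolating* if $G(f,x_j)=f(x_j)$ for all $j$ and all $f:\mathbb R^d\to\mathbb R$. We set

$$E(G)=\max_{x\in\mathcal R}\frac1{D(x)}\sum_jg_j(x)\,|x-x_j|,\qquad S_j=\{g_j>0\},\qquad \delta_j=\min\{1,K/|w_j|\}.$$

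Thus $S_j$ is an open slab whose central hyperplane passes through $x_j$. Let $o$ be the center of $\mathcal R$, and put $\mathcal J=\{j:|x_j-o|\le1/8\}$.

**Lemma 2.2.** *Let $G$ be a ridge operator.*

1. *$G$ is interpolating if and only if $x_i\notin S_j$ for all $i\neq j$.*
2. *$E(G)$ is the supremum of $\|Gf-f\|_\infty$ over the 1-Lipschitz functions on $\mathbb R^d$. Moreover, $\|Gf-f\|_\infty\le2\omega(f,E(G))$ for every uniformly continuous $f$.*
3. *If $E(G)\le1/16$, then $\sum_{j\in\mathcal J}\delta_j\ge c\,E(G)^{1-d}$.*

**Proof.** Part 1 is immediate. Put $h=E(G)$. For part 2, test $f=|\cdot-x|$ at $x$, and use $|f(x)-f(x_j)|\le(1+|x-x_j|/h)\,\omega(f,h)$. For part 3, every $x\in B(o,1/16)$ belongs to some set $S_j\cap\overline B(x_j,h)$, necessarily with $j\in\mathcal J$. This set has volume at most $C\delta_jh^{d-1}$. ∎

The first lower bounds come from interpolation.

**Theorem 2.3.** *Let $\phi$ be any density function, and let $G$ be an interpolating ridge operator with $N\ge2$ nodes.*

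*(a) If the nodes are $\{0,1/n,\dots,1\}^d$, then $E(G)\ge c$.*

*(b) If the nodes are independent and uniform in $\mathcal R$, then, with probability tending to one, every such $G$ satisfies $E(G)\ge c(\log N)^{-1/(d-1)}$.*

*(c) If $d=2$, then $E(G)\ge c_\varepsilon N^{-1/3-\varepsilon}$ for arbitrary nodes and every $\varepsilon>0$.*

**Proof.** By Lemma 2.2, it suffices to bound $\sum_{j\in\mathcal J}\delta_j$.

(a) For $j\in\mathcal J$, the symmetric convex set $(S_j-x_j)\cap B(0,1/4)$ has volume at least $c\delta_j$. It contains no nonzero point of $n^{-1}\mathbb Z^d$. Minkowski's theorem gives $\delta_j\le Cn^{-d}$, so the sum is bounded.

(b) Slabs have finite VC dimension. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability tending to one there is a node in every slab that meets $\mathcal R$ in volume at least $C\log N/N$. An open half of $S_j$ contains no node. Hence $\delta_j\le C\log N/N$ for $j\in\mathcal J$.

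(c) Cohen et al. (2025) proved that any $M\ge2$ incident point–line pairs $p_i\in\ell_i$, with $p_i\in[0,1]^2$, satisfy $\operatorname{dist}(p_i,\ell_j)\le C_\varepsilon M^{-2/3+\varepsilon}$ for some $i\neq j$. Apply this to the nodes and central lines of the $M$ widest slabs with indices in $\mathcal J$. The $M$-th largest $\delta_j$ is then at most $C_\varepsilon M^{-2/3+\varepsilon}$, so the sum is $O(N^{1/3+\varepsilon})$. ∎

The next bounds do not use interpolation. The first is the benchmark for our construction. The second explains why (III) needs amplitudes.

**Proposition 2.4.** *Let $G$ be a ridge operator with $N\ge2$ nodes.*

*(a) If $\phi=\phi_s$, then $E(G)\ge c_{d,s}N^{-1/(d+1)}$.*

*(b) If all $a_j=1$, then $E(G)\ge c_{d,\phi}(\log N)^{-1/2}$.*

**Proof.** We may assume that $h=E(G)$ is small. Put $\eta=256h^2$, and let $B=B(z,r)\subset\mathcal R$ with $r\ge1/4$. For a given $j$, write $x=z+te+v$, where $e=\pm w_j/|w_j|$ and $v\perp e$. The reflection $v\mapsto-v$ preserves $B$ and $g_j$. Hence

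$$\int_Bg_j|x-x_j|\ \ge\int_Bg_j|v|\ \ge\frac12\int_Bg_j\sqrt{r^2-t^2}\ \ge4h\int_{B\cap\{|t|\le r-\eta\}}g_j. \tag{1}$$

The sum over $j$ of the left-hand sides is at most $h\int_BD$.

(b) Summing (1) gives $\int_{B(o,r)}D\ge4\int_{B(o,r-\eta)}D$ for $1/4\le r\le1/2$. Also $\int_{B(o,1/4)}D\ge c\sum_{\mathcal J}\delta_j\ge c$. Since $D\le N\max\phi$, we obtain $N\ge c\,4^{\lfloor1/(4\eta)\rfloor}$.

(a) Take $r=1/4$ and $z\in[1/4,3/4]^d$. For some $j$ we have $\int_Bg_j>0$, and the probability measure $\nu$ on $B$ proportional to $g_j$ satisfies $\int|x-x_j|\,d\nu\le h$. By (1) and Markov's inequality,

$$\nu\big(|t|>r-\eta,\ |x-x_j|\le4h\big)\ge1/2.$$

Points of $B$ with $\pm t>r-\eta$ lie within $12h$ of $z\pm re$. Since $h$ is small, only one sign occurs in this event. Orienting $e$ accordingly, we have $|z+re-x_j|\le16h$ and $\nu(t\le r-\eta)\le1/2$.

Let $t_0$ be the infimum of $t$ on $B\cap S_j$. Contract $B$ towards $z+t_0e$ by the factor $\lambda=(2/3)^{1/(s+d)}$. Concavity of $\phi_s^{1/s}$ gives

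$$\nu\big(t\le t_0+\lambda(r-t_0)\big)\ge\lambda^{s+d}>1/2.$$

Hence $r-t_0<\eta/(1-\lambda)$. In particular $t_0>-r$, so $t=t_0$ is a face of $S_j$.

Thus $z+re$ lies within $16h$ of $x_j$ and within $Ch^2$ of a face of $S_j$. Each $j$ accounts for a set of centers $z$ of volume at most $Ch^{d+1}$. Therefore $Nh^{d+1}\ge c$. ∎

We can now state the main theorem.

**Theorem 2.5.** *Let $d\ge2$ and $\varepsilon>0$, and let $\phi$ be any density function. For every sufficiently large $N$, there is an interpolating ridge operator $G$ with at most $N$ nodes such that*

$$E(G)\le h_N:=N^{-1/(d+1)+\varepsilon}.$$

*All its nodes lie within distance $h_N$ of $\mathcal R$. In particular, $\|Gf-f\|_\infty\le2\omega(f,h_N)$ for every uniformly continuous $f$ on $\mathbb R^d$.*

A function given only on $\mathcal R$ can first be composed with the nearest-point projection onto $\mathcal R$. This does not change its modulus of continuity.

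### 2.1. An irregular sampling scheme with the optimal exponent

The construction has three steps. A number field gives slabs that avoid one another's nodes. Finitely many random translates of this configuration then cover everything except a discrete set. Finally, very thin slabs cover the remaining points.

Put $q=d-1$, and let $n$ be a large integer. We use coordinates $z=(u,y)\in\mathbb R^q\times\mathbb R$, with $x=(u/n,y/n^2)$. The cube becomes $\mathcal B=[0,n]^q\times[0,n^2]$. For a *slope* $k\in\mathbb R^q$, set $L_k(z)=y-k\cdot u$. With $P(z)=y-|u|^2/4$, we have

$$L_k(z)+|k|^2=P(z)+|k-u/2|^2. \tag{2}$$

**Lemma 2.6.** *Let $1\le R\le n$. Consider finitely many points $z_i=(u_i,y_i)$ and slabs $S_i=\{z:|L_{k_i}(z-z_i)|<r_i\}$, with $0<r_i\le1$. Suppose that:*

1. *$z_i\notin S_l$ for $i\ne l$;*
2. *$|k_i-u_i/2|<R$ for every $i$;*
3. *every $(u,y)\in\mathcal B$ lies in some $S_i$ with $|k_i-u/2|<R$.*

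*Then these points are the nodes of an interpolating ridge operator with $E(G)\le C_dR/n$.*

**Proof.** We use rapidly decreasing amplitudes to give the slabs an order of priority, as in a decision list (Rivest, 1987). Put $\ell_i=L_{k_i}(z_i)+|k_i|^2$ and

$$g_i(z)=e^{-\beta\ell_i}\,\phi\big(KL_{k_i}(z-z_i)/r_i\big),\qquad\beta>0.$$

By (2), $\ell_i$ differs from $P(z)+|k_i-u/2|^2$ by less than 1 on $S_i$. Condition 3 and compactness give $D(z)\ge c_0e^{-\beta(P(z)+R^2+1)}$ on $\mathcal B$. Here $c_0>0$ depends on the slabs, but not on $\beta$.

If $|k_i-u/2|\ge2R$, then $g_i(z)\le e^{-\beta(P(z)+4R^2-1)}\max\phi$. The contribution of these terms to $E(G)$ tends to zero as $\beta\to\infty$.

Every other nonzero term has $|u-u_i|\le6R$ and $|y-y_i|\le1+|k_i||u-u_i|\le CnR$. Hence $|x-x_i|\le CR/n$. It remains to take $\beta$ large. ∎

Fix a totally real number field $\mathbb F\subset\mathbb R$ of degree $m+1$, where $m\ge12$ is large in terms of $d$ and $\varepsilon$. The fields $\mathbb Q(\cos(2\pi/\ell))$, with $\ell$ prime, provide arbitrarily large degrees. Let $\mathcal O$ be its ring of integers, and let $\tau$ range over the $m$ embeddings other than the identity. For $\alpha\in\mathbb F^l$, let $\alpha^*\in\mathbb R^{ml}$ list the images of its coordinates under all $\tau$. From now on, constants may depend on $\mathbb F$, but not on $n$.

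We use two standard facts.

**(P1)** The norm of a nonzero $\alpha\in\mathcal O$ is a nonzero integer, so $|\alpha|\,\|\alpha^*\|^m\ge1$. Thus $\{\alpha\in\mathcal O:\|\alpha^*\|\le r\}$ is $(2r)^{-m}$-separated.

**(P2)** For bounded convex $W\subset\mathbb R^{ml}$, a cube of side $t$ contains $(c_l\operatorname{vol}W+o(1))\,t^l$ points $\alpha\in\mathcal O^l$ with $\alpha^*\in W$, as $t\to\infty$. Here $c_l>0$, and the convergence is uniform in the position of the cube.

Fact (P2) is the uniform distribution theorem for model sets (Schlottmann, 1998; see also Moody, 2002). Approximation by unions of small cubes shows that it is also uniform over convex $W$ in a fixed bounded set.

Put

$$\Delta=n^{3/m},\qquad T=\Delta^3.$$

The next lemma is a variant of Pohoata's trace-zero construction, with control of the gaps.

**Lemma 2.7.** *There is a constant $J$ with the following property. For large $n$, there is a set $A\subset\mathcal O$ with exactly one point in each interval $[i\Delta,(i+1)\Delta)$, $i\in\mathbb Z$, such that $\|a^*\|\le J$ on $A$ and*

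$$a-a'\ne|w|^2\qquad\text{for all } a,a'\in A \text{ and } w\in\mathcal O^q \text{ with } 0<\|w\|\le n.$$

**Proof.** The set $\Gamma=\{(\alpha,\alpha^*):\alpha\in\mathcal O\}$ is a lattice in $\mathbb R^{m+1}$. For $b\ge1$ and $\lambda\in[1,2]^m$, the convex body

$$\mathcal K=\{(t,v):|t|\le b,\ \|v\|\le1,\ |\lambda\cdot v|\le1/b\}$$

has volume at least $c$.

Choose $\lambda$ uniformly at random. For $\alpha\ne0$, the probability that $|\lambda\cdot\alpha^*|\le2/b$ is at most $4/(b\|\alpha^*\|)$. By (P1), at most $4b(2r)^m$ nonzero $\alpha$ satisfy $|\alpha|\le2b$ and $\|\alpha^*\|\le r$. Summing over dyadic $r\le2$, we find a $\lambda$ with $\#(\Gamma\cap2\mathcal K)\le C$.

The projection of $\mathcal K$ to the torus $\mathbb R^{m+1}/\Gamma$ is then at most $C$-to-one, so its image has measure at least $c$. Nonempty compact subsets of a torus satisfy $|U+V|\ge\min\{1,|U|+|V|\}$ for normalized Haar measure (Macbeath, 1953). Consequently $J\mathcal K+\Gamma=\mathbb R^{m+1}$ for an integer $J$ independent of $b$.

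Take $b=\Delta/(3J)$. Every interval $[i\Delta,(i+1)\Delta)$ now contains an $a\in\mathcal O$ with $\|a^*\|\le J$ and $|\lambda\cdot a^*|\le3J^2/\Delta$. Select one from each. For $w$ as in the statement, (P1) gives

$$\lambda\cdot(|w|^2)^*=\sum_\tau\lambda_\tau|\tau w|^2\ge n^{-2/m}>6J^2/\Delta.$$

So $|w|^2$ is not a difference of two selected points. ∎

Set $H=2(J+3q)$ and $\vartheta=(5/4)^{1/(md)}$. Define

$$\begin{aligned}
X&=\{k\in\mathcal O^q:\|k^*\|\le1\},\qquad Z=\{\alpha\in\mathcal O:\|\alpha^*\|\le H\},\\
\Lambda&=\{(u,y)\in\mathcal O^d:|\tau y|+|\tau u|_1\le H\text{ for all }\tau\},\\
\Sigma&=\{(u,y)\in\Lambda:|\tau y|-|\tau u|_1>H/2\text{ for some }\tau\}.
\end{aligned}$$

Let $\Lambda^+$ be defined like $\Lambda$, with $\vartheta H$ in place of $H$. We have $L_k(\Lambda)\subset Z$ for every $k\in X$.

The basic nodes are the points $z(k,a)=(2k,a+|k|^2)\in\Lambda$, with $k\in X$ and $a\in A$. They satisfy

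$$L_k(z(k',a'))-L_k(z(k,a))=a'-a+|k-k'|^2. \tag{3}$$

The points of $\Sigma$ are kept as spare nodes. For $z\in\Sigma$ and $k\in X$ we have $\|L_k(z)^*\|>H/2$. All the conjugates $\tau(a-|k|^2)$ have modulus at most $H/2$. Hence

$$L_k(z)\ne L_k(z(k,a))\qquad(z\in\Sigma). \tag{4}$$

Let $V$ be the volume of the region of conjugates defining $\Lambda$, which is a product of $m$ cross-polytopes. The region defining $\Lambda\setminus\Sigma$ has volume $(1-c_d)^mV$, where $c_d>0$ depends only on $d$. We take $m$ so large that this is at most $V/4$. Then the regions defining $\Sigma$ and $\Lambda^+\setminus\Sigma$ have volumes

$$\text{at least }3V/4\qquad\text{and}\qquad\text{at most }V/2, \tag{5}$$

respectively. Both are finite disjoint unions of convex sets.

**Lemma 2.8.** *There is $\gamma>0$ with the following property for large $n$. If $z\in\mathbb R^d\setminus\Lambda^+$ and $Q\subset\mathbb R^q$ is a cube of side $T$, then $L_k(z)\notin Z$ for at least $\gamma T^q$ slopes $k\in X\cap Q$.*

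**Proof.** Write $z=(u,y)$. There are three cases.

If some $u_i\notin\mathcal O$, then $L_k(z)$ and $L_{k+e_i}(z)$ cannot both lie in $Z$. Both slopes belong to $X$ whenever $k\in X$ and all $\tau k_i\le0$.

If $u\in\mathcal O^q$ and $y\notin\mathcal O$, every slope in $X$ works.

Otherwise $|\tau y|+|\tau u|_1>\vartheta H$ for some $\tau$. Then $|\tau L_k(z)|>H$ whenever all the $\tau k_i$ have suitable signs and modulus at least $1/\vartheta$.

Only finitely many regions for $k^*$ occur in these cases, each of positive volume. Apply (P2). ∎

We now introduce the random translates. Put $\mu=2md(d+2)+1$. Choose $v_j=(\xi_j,\zeta_j)$, $j=1,\dots,2\mu$, independently and uniformly in $[0,T]^q\times[0,n^3]$. With probability $1-o(1)$ the following hold.

- **(G1)** $L_k(v_j-v_l)\notin\mathbb F$ for all $k\in X$ and $j\ne l$.
- **(G2)** Three distinct points of $\bigcup_j(v_j+\mathbb F^d)$ are collinear only if they lie in the same translate.
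- **(G3)** For $j\ne l$, the $u$-coordinates of any points of $v_j+\Lambda^+$ and $v_l+\Lambda^+$ are at distance at least $1/T$.

Indeed, (G1) and (G2) exclude countably many null events. By (P1), (G3) only asks $\xi_j-\xi_l$ to avoid the $1/T$-neighborhood of a fixed separated set.

For $k\in X$, consider the discrete set

$$Z_k=\bigcup_j\big(Z+L_k(v_j)\big).$$

This union is disjoint by (G1). To each node $z_0=v_j+z(k,a)$ we attach the *primary slab*

$$\{z:|L_k(z-z_0)|<r\},\qquad r=\min\big\{1,\ \operatorname{dist}\big(L_k(z_0),\,Z_k\setminus\{L_k(z_0)\}\big)\big\}. \tag{6}$$

We call $L_k(z_0)$ a *central value* of the $j$-th translate for the slope $k$. The slab *serves* a point $(u,y)$ if it contains that point and $\|k-u/2\|\le2T$.

Put $\kappa=\gamma/(16\mu^2)$. Let $\rho\in(0,1/100)$ be a small constant such that $Z$ is $100\rho$-separated. For $j\neq l$, let $B_{jl}$ be the set of $k\in X$ for which $Z+L_k(v_j)$ and $Z+L_k(v_l)$ contain points at distance at most $12\rho$ from each other. Let $\Omega$ be the event that

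$$\#(B_{jl}\cap Q)\le\kappa T^q\quad\text{for all }j\ne l\text{ and all cubes }Q\text{ of side }T.$$

We can fix $\rho$ so that $\mathbb P(\Omega)\ge1/2$ for large $n$. To see this, let $k,k'\in B_{jl}\cap Q$. Then $w=k-k'$ lies in $(X-X)\cap[-T,T]^q$, and $w\cdot(\xi_j-\xi_l)$ lies within $24\rho$ of the separated set $Z+Z-Z-Z$. There are $O(T^q)$ possible $w$. Each nonzero one has $\|w\|\ge2^{-m}$, so it has this property with probability at most $C\rho$, with $C$ independent of $\rho$. Markov's inequality gives the claim.

Call a slope $k\in X$ *good for $z$* if both of the following hold:

- it has central values $c_-\in L_k(z)-[\rho,2\rho]$ and $c_+\in L_k(z)+[\rho,2\rho]$;
- at most one further point of $Z_k$ lies within $6\rho$ of $L_k(z)$.

In this case the two corresponding slabs cover

$$\{z':c_-<L_k(z')<c_+,\ L_k(z')\notin Z_k\}. \tag{7}$$

For if the further point lies between $c_-$ and $c_+$, both slabs extend exactly to it, by (6). Otherwise, one of the two slabs extends to the central value of the other.

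Write $p=(\rho/\Delta)^2$.

**Lemma 2.9.** *Fix $j_0$. Let a point $z$, a cube $Q\subset[-2n,2n]^q$ of side $T$, and a set $X'\subset X\cap Q$ with $\#X'\ge\gamma T^q$ depend only on $v_{j_0}$. The probability that $\Omega$ holds and fewer than $\gamma pT^q/4$ slopes in $X'$ are good for $z$ is $O(\Delta^{-(\mu-1)/5})$.*

**Proof.** Group the indices into couples $\{2i-1,2i\}$, and consider the $\mu-1$ couples not containing $j_0$. Let $Y_i$ be the set of $k\in X'$ for which translate $2i-1$ has a central value in $L_k(z)-[\rho,2\rho]$ and translate $2i$ has one in $L_k(z)+[\rho,2\rho]$.

We first estimate $Y_i$, conditionally on all shifts outside the $i$-th couple. Each of the two requirements has the form $L_k(v)\in U_k$, where $v=(\xi,\zeta)$ is the relevant shift and $U_k$ is a translate of $-A+[0,\rho]$. Every interval of length $t$ meets $U_k$ in measure $\rho t/\Delta+O(1)$.

Since $|k\cdot\xi|=O(nT)$, the law of $(\xi,L_k(v))$ is within $O(1/n)$, in total variation, of the uniform law on $[0,T]^q\times[0,n^3]$. For $k'\ne k$ we have

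$$L_{k'}(v)=L_k(v)+(k-k')\cdot\xi,\qquad\|k-k'\|\ge2^{-m}.$$

Integrate first in a coordinate of $\xi$ where $k-k'$ has largest modulus. Since $\Delta T\le n$ and the two shifts are independent, we obtain

$$\mathbb P(k\in Y_i)=p\,(1+O(\Delta/T)),\qquad\mathbb P(k,k'\in Y_i)=p^2(1+O(\Delta/T)).$$

Let $X''\subset X'$ be determined by the other shifts. Then $\#(Y_i\cap X'')$ has mean $(1+o(1))\,p\,\#X''$ and variance

$$O\big(pT^q+p^2T^{2q}\Delta/T\big)=O\big(p^2T^{2q}/\Delta\big). \tag{8}$$

For distinct $j,l$ outside the $i$-th couple, let $\mathcal E(i,j,l)$ be the event that either

- $\#Y_i<\gamma pT^q/2$, or
- $\#(B_{jl}\cap X')\le\kappa T^q$ and $\#(Y_i\cap B_{jl})>2\kappa pT^q$.

This event depends only on the $i$-th couple and on $v_j,v_l,v_{j_0}$. By (8) and Chebyshev's inequality, its conditional probability is $O(1/\Delta)$.

If $k\in Y_i$ is not good, two further points of $Z_k$ lie within $6\rho$ of $L_k(z)$. As $Z$ is $100\rho$-separated, they come from distinct translates $j,l$ outside the couple, so $k\in B_{jl}$. Suppose that $\Omega$ holds and that, for some $i$, none of the events $\mathcal E(i,j,l)$ occurs. Then the number of good slopes is at least

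$$\gamma pT^q/2-2\mu^2\cdot2\kappa pT^q=\gamma pT^q/4.$$

Therefore, on the event in the statement, every $i$ has a pair $(j_i,l_i)$ for which $\mathcal E(i,j_i,l_i)$ occurs. There are $O(1)$ assignments of such pairs. Fix one, and join $i$ to those of our $\mu-1$ couples that contain $j_i$ or $l_i$.

Every subgraph of this graph has at most twice as many edges as vertices, so the graph is 5-colorable. It thus has an independent set of at least $(\mu-1)/5$ couples. Conditionally on all remaining shifts, the events belonging to these couples are independent. This proves the bound. ∎

**Lemma 2.10.** *For large $n$, there are shifts satisfying (G1)–(G3) such that every point of $\mathcal B$ outside $\bigcup_j(v_j+\Lambda^+)$ is served by a primary slab.*

**Proof.** Consider the hyperplanes $L_k=\alpha$, with $k\in X\cap[-n,n]^q$ and $\alpha\in Z$, that meet the box $[-n,n]^q\times[-n^3,n^2]$. There are $O(n^{d+2})$ of them. Let $\mathcal F$ be the set of points of this box that are the unique common point of $d$ of them. Then $\mathcal F\subset\mathbb F^d$ and $\#\mathcal F=O(n^{d(d+2)})$.

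For $z=(u,y)$, put $Q_z=u/2+[0,T]^q$. Using Lemma 2.8, we apply Lemma 2.9 to two families:

1. $z\in\mathcal B\cap n^{-2}\mathbb Z^d$, with $X'=X\cap Q_z$;
2. $z=v_j+z_0$, where $z_0\in\mathcal F\setminus\Lambda^+$, with $X'=\{k\in X\cap Q_z:L_k(z_0)\notin Z\}$.

There are $O(n^{d(d+2)})$ cases, and each exceptional event has probability $O(n^{-6d(d+2)/5})$. Since $\mathbb P(\Omega)\ge1/2$, we can fix shifts satisfying (G1)–(G3) that give at least $\gamma pT^q/4$ good slopes in every case.

Suppose that $z\in\mathcal B$ is not served. Let $z'$ be a nearest point of the first family. For $k\in Q_{z'}$ we have $|L_k(z-z')|=O(1/n)<\rho$. By (7), $L_k(z)\in Z_k$ for every $k\in X\cap Q_{z'}$ that is good for $z'$.

There are at least $c\Delta T^{q-1}$ such slopes. For some $j$, a fraction at least $1/(2\mu)$ of them satisfy $L_k(z-v_j)\in Z$. An affine hyperplane of $\mathbb R^q$ contains only $O(T^{q-1})$ points of $X\cap Q_{z'}$. Hence $d$ of these slopes are affinely independent, and $z-v_j\in\mathcal F$.

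If $z-v_j\notin\Lambda^+$, the second family gives a slope $k\in Q_z$ that is good for $z$ and has $L_k(z-v_j)\notin Z$. Since $L_k(z-v_j)\in\mathbb F$, (G1) shows that $L_k(z)\notin Z_k$. By (7), $z$ is served, a contradiction. ∎

**Proof of Theorem 2.5.** Fix the shifts of Lemma 2.10. Keep only the primary slabs that serve a point of $\mathcal B$, together with their nodes. They have $O(n^q)$ slopes, with $O(n^2)$ slabs for each slope. Any two retained slopes satisfy $\|k-k'\|\le n$.

By (6), a primary slab can contain a point of $\bigcup_j(v_j+\Lambda)$ only if that point belongs to the same translate and lies on its central hyperplane. By (3) and Lemma 2.7, a retained slab therefore contains no retained node except its own. By (4), it contains no *spare point*, that is, no point of $\bigcup_j(v_j+\Sigma)$.

It remains to cover the unserved points of $\mathcal B$. None of them is a primary node, since a primary node is served by its own slab.

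Partition $\mathbb R^q$ into cubes $Q$ of a large constant side $b$. By (P2), choose $k_Q\in X$ at bounded distance from $Q/2$. Partition $\mathbb R^d$ into the cells

$$\{z:u\in Q,\ ib\le L_{k_Q}(z)<(i+1)b\},\qquad i\in\mathbb Z.$$

The shear $z\mapsto(u,L_{k_Q}(z))$ maps such a cell onto a cube and preserves $\mathcal O^d$. It acts on the conjugates by a volume-preserving linear map of bounded norm. By (5) and the uniform version of (P2), we can fix $b$ so that every cell contains more points of $v_{j+1}+\Sigma$ than of $v_j+(\Lambda^+\setminus\Sigma)$, for every $j$ modulo $2\mu$.

Declare all spare points in cells meeting $\mathcal B$ to be nodes. This adds $O(n^{d+1})$ nodes. In each cell, assign the unserved points of $\mathcal B$ in $v_j+(\Lambda^+\setminus\Sigma)$ injectively to spare points of $v_{j+1}+\Sigma$.

Suppose that $z$ is assigned to the spare node $z_0$. Let $w$ be the $u$-coordinate of $z-z_0$. By (G3), $|w|\ge1/T$. The slope

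$$k=k_Q+L_{k_Q}(z-z_0)\,w/|w|^2$$

satisfies $L_k(z-z_0)=0$ and $|k-k_Q|\le bT$. By (G2), the line through $z$ and $z_0$ contains no other node. For $d=2$, this line is the hyperplane $L_k(\cdot-z_0)=0$. For $d>2$, an arbitrarily small change of $k$, preserving $L_k(z-z_0)=0$, makes that hyperplane avoid all other nodes.

For a spare node with no assigned point, choose any $k$ near $k_Q$ whose hyperplane through that node avoids the others. Give each spare node a slab centered on its hyperplane, so thin that it contains no other node.

Every unserved point of $\mathcal B$ is now covered, because it is either a spare node or assigned to one. The hypotheses of Lemma 2.6 hold with $R=CT$. We obtain an interpolating ridge operator with at most $Cn^{d+1}$ nodes and

$$E(G)\le CT/n=Cn^{-1+9/m}.$$

By construction, all nodes lie within $CT/n$ of $\mathcal R$ in the original coordinates. Choose $m>9/\varepsilon$ and $n=\lfloor cN^{1/(d+1)}\rfloor$ to conclude. ∎

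## 3. Examples

**Example 3.1.** The ramp function $\sigma_1$ generates $\phi_1(t)=(1-|t|)_+$. Consider Lipschitz functions of two variables. Costarelli's operators have order $N^{-1/2}$, while the best interpolating ridge operators have order $N^{-1/3+o(1)}$.

On uniform grids, the failure of ridge operators is already visible on polynomials. Theorem 2.3(a) and Jensen's inequality give $G(|\cdot-x|^2,x)\ge c^2$ at some $x\in\mathcal R$. Expanding the square shows that a coordinate function or $|\cdot|^2$ has error bounded below, however fine the grid is.

**Example 3.2.** Take $\phi(t)=\exp(-1/(1-t^2))$ on $(-1,1)$ and $\phi=0$ elsewhere. Theorem 2.5 gives $C^\infty$ interpolants of order $N^{-1/(d+1)+\varepsilon}$. Proposition 2.4(a) does not apply to this function, but for $d=2$ the exponent is optimal by Theorem 2.3(c).

**Example 3.3.** Let $d=2$ and $0<\varepsilon<1/6$, and let $G$ be any interpolating ridge operator with at most $N$ nodes and $E(G)\le N^{-1/3+\varepsilon}$. Arrange the $\delta_j$, $j\in\mathcal J$, in decreasing order. By Lemma 2.2, some $M$ satisfies $M\delta_M\ge cN^{1/3-\varepsilon}/\log N$.

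For large $N$, the first $M$ nodes and central lines therefore form a large point–line configuration with minimal distance at least $M^{-2/3-2\varepsilon}$. Thus every nearly optimal planar operator contains a nearly extremal configuration for the minimal distance problem. Theorem 2.5 shows that Pohoata's exponent is compatible with a local covering of the whole square.

## 4. Discussion and final remarks

The operators of Theorem 2.5 retain the main features of $F_n^s$. They are positive, their coefficients are the sample values, each node carries one centered kernel, and they interpolate without solving a linear system. In addition, their numerator and denominator are networks of the form (I).

For the density functions $\phi_s$, removing the products has three unavoidable costs. The exponent drops from $1/d$ to $1/(d+1)$. Uniform grids and independent uniform nodes cannot give any polynomial order. The amplitudes cannot all be equal.

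Theorem 2.5 is an existence result, and we give no bound on its amplitudes. We have not determined whether the factor $N^\varepsilon$ can be removed, or whether all nodes can be placed inside the cube. For $d\ge3$, it also remains open whether a density function other than the $\phi_s$ can give a better exponent.
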